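# On the approximation threshold of the minimum satisfiability problem with bounded clause length

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the MIN-$k$SAT problem we are given clauses with at most $k$ literals each, and we seek a truth assignment that satisfies as few of them as possible. Marathe and Ravi obtained a performance guarantee of 2, which Bertsimas, Teo and Vohra lowered to $2-2^{1-k}$. For every sufficiently large fixed $k$, we give a deterministic polynomial time algorithm with guarantee $\alpha_k+k^{-3}$. Here $\alpha_k$ is the maximum of an explicit function of one variable, and $\alpha_k=2-(1+o(1))\ln\ln k/\ln k$. Assuming the Unique Games Conjecture, a guarantee of $\alpha_k-k^{-2}$ is NP-hard to achieve for such $k$. Under the same assumption, we determine the approximation threshold exactly for infinitely many $k$, and we show that the threshold for Horn formulas is $2-(2+o(1))\ln\ln k/\ln k$.

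*Keywords:* Approximation algorithms; Minimum satisfiability; Semidefinite programming; Hardness of approximation

## 1. Introduction

The minimum satisfiability problem (MINSAT) asks for a truth assignment that minimizes the number of satisfied clauses of a CNF formula. We write MIN-$k$SAT when clauses have at most $k$ literals. Kohli et al. [12] introduced the problem and gave a greedy heuristic with a performance guarantee of $k$. Marathe and Ravi [16] improved this to 2 by a reduction to minimum vertex cover (MINVC). They also showed that MINSAT is as hard to approximate as MINVC, even for Horn formulas. Hence, under the Unique Games Conjecture (UGC) [9], no constant below 2 is attainable when clause lengths are unbounded [11].

Smaller constants are possible for each fixed $k$. Bertsimas, Teo and Vohra [4] obtained $2-2^{1-k}$, which is, to our knowledge, the best published explicit guarantee for large $k$. Avidor and Zwick [2] obtained 1.1037 for $k=2$ and 1.2136 for $k=3$. The MINVC heuristics of Halperin [6] and Karakostas [8] can be applied through the reduction of [16], but their guarantees tend to 2 as the degree or the size of the resulting graph grows, and $k$ bounds neither. Raghavendra's theorem [23] shows that semidefinite programming is optimal under UGC, but does not identify the optimal guarantee.

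In this paper we identify it for large $k$. For real $j\in[(k+1)/2,k]$, let $X_1,\dots,X_k$ be jointly Gaussian standard normal variables with common correlation $(2j-k-1)/(k-1)$. Define
$$R_k(j)=\frac{2j}{k}\bigl(1-\Pr[X_1,\dots,X_k\ge0]\bigr),\qquad \alpha_k=\max_{j\text{ real}}R_k(j),\qquad \beta_k=\max_{j\text{ integer}}R_k(j).$$
We show that
$$\alpha_k=2-\frac{\ln\ln k-\frac12\ln(\pi\ln\ln k)+1+o(1)}{\ln k},\tag{1}$$
and we prove the following results.

- For all sufficiently large $k$, MIN-$k$SAT has a heuristic with guarantee $\alpha_k+k^{-3}$ (Theorem 3.8). Under UGC, the guarantee $\alpha_k-k^{-2}$ is NP-hard to achieve (Corollary 3.10).
- For infinitely many $k$ and every $\varepsilon>0$, there is a heuristic with guarantee $\beta_k+\varepsilon$. Under UGC, the guarantee $\beta_k-\varepsilon$ is NP-hard to achieve (Theorem 3.13).
- For Horn formulas there is a heuristic with guarantee $2-(2-o(1))\ln\ln k/\ln k$. Under UGC, the coefficient 2 is optimal (Theorem 3.14).

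Thus, under UGC and $\mathrm P\ne\mathrm{NP}$, Horn formulas are strictly easier than general formulas for each large $k$, although the two are equally hard for unbounded $k$. The algorithmic results are unconditional. A proof of UGC has been announced [21]; we retain it as a hypothesis. We do not make the lower bound on $k$ explicit.

Our relaxation is the one used for MAX $k$-CSP in [14], with one more family of inequalities. We round it with thresholds that depend on the biases of the variables, as in [13,2]. The analysis uses an orthant inequality from Mulgund's resolution of the weak simplex conjecture [18], together with his device of adding a common Gaussian variable. Bakshi [3] and Makarychev [15] recently obtained asymptotically optimal guarantees for MAX $k$-CSP, and Bakshi's analysis already compares a clause with an equicorrelated Gaussian orthant. Their guarantees, of order $k/2^k$, concern a different objective. Here the critical clauses are falsified with probability close to $1/2$ in the relaxation, and the main work is to control unequal biases. Our hardness proof follows the long code scheme of [10], with a replacement argument in the style of [17]. The corresponding Gaussian extremal problem is treated in [7].

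Section 2 contains the definitions and tools. Section 3 contains the heuristic, its analysis and the lower bounds.

## 2. Definitions and preliminaries

We treat the weighted problem. Our lower bounds also hold for unit weights if clauses may be repeated.

**Minimum $k$-satisfiability (MIN-$k$SAT).**

*Instance:* A set $C$ of clauses with at most $k$ literals each, and weights $w_c\ge0$.

*Required:* A truth assignment for which the total weight of the satisfied clauses is minimum.

A *heuristic* is a deterministic algorithm that runs in polynomial time for fixed $k$. It has *performance guarantee* $\rho$ if its solution always has weight at most $\rho\,OPT$. A clause containing a literal and its complement is always satisfied, and we delete it. A guarantee for the remaining formula is also a guarantee for the original one.

The *auxiliary graph* has a node for each clause, and joins two clauses if they contain complementary literals.

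**Fact 2.1** ([16]). *The clauses satisfied by an assignment form a vertex cover of the auxiliary graph. Given a vertex cover, one can efficiently find an assignment that satisfies no clause outside it.*

**Observation 2.2.** *In designing a heuristic, we may assume that $OPT\ge w(C)/2$.*

Indeed, the theorem of Nemhauser and Trotter [19] reduces weighted MINVC, preserving guarantees, to an induced subgraph in which every cover has at least half the total weight. An induced subgraph of the auxiliary graph is the auxiliary graph of a subformula.

Throughout, $L=\ln k$, and asymptotic notation refers to $k\to\infty$. We write $\tilde O(f)$ for a quantity of absolute value at most $L^{O(1)}f$, and $\tilde\Omega(f)$ for one that is at least $L^{-O(1)}f$. All exponents hidden in this way are absolute constants.

Let $\varphi$ and $\Phi$ be the density and distribution function of a standard normal variable $Z$, and let $\varphi_V$ be the density of $N(0,V)$. Put
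$$h(s)=\varphi(s)/\Phi(s),\qquad H(s)=s+h(s),\qquad D(y)=-\ln\min_{\beta}\mathbb E[e^{\beta Z};Z\le y]\quad(y>0).$$
We have $h'=-hH$. The function $H$ maps $\mathbb R$ increasingly onto $(0,\infty)$, with $0<H'<1$. For $y=H(s)$ the minimum is attained at $\beta=h(s)$, and so
$$D(H)=-\ln\Phi-h^2/2,\qquad D'(H)=-h,\qquad D''(H)=hH/H'.\tag{2}$$
The usual normal tail expansions give $H\sim1/|s|$ and $H'\sim1/s^2$ as $s\to-\infty$. They also give $D''(y)\sim y\varphi(y)$ as $y\to\infty$. In particular, $D''(y)=O(1+y^{-2})$.

We use Prékopa's theorem [22] that marginals of log-concave functions are log-concave. The derivative of $\ln(-D')$ at $H(s)$ is $-H/H'$, which decreases for large $s$ because $H'\to1$ and $HH''\to0$. Hence $-D'$ and its tail integral $D$ are log-concave on $[y_0,\infty)$, for an absolute constant $y_0$.

The next lemma is a form of the variational inequality in [18, Section 5] and [3, Section 4]. We include a direct proof. It compares a log-concave function with an exponential, in the spirit of [24].

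**Lemma 2.3.** *Let $X_1,\dots,X_k,\Xi$ be centered and jointly Gaussian, with $\operatorname{Var}X_i>0$. If all the numbers $y_i=(c_i+\operatorname{Cov}(X_i,\Xi))/\sqrt{\operatorname{Var}X_i}$ are positive, then*
$$\ln\Pr[X_i\le c_i\text{ for all }i]\ge-\tfrac12\operatorname{Var}\Xi-\sum_iD(y_i).$$

**Proof.** Let $g$ be a standard Gaussian vector. For a polyhedron $\mathcal K$ with the origin in its interior, put $\gamma(\mathcal K)=\inf_m\mathbb E[e^{\langle m,g\rangle};g\in\mathcal K]$. We claim that intersecting $\mathcal K$ with a half-space $\{\langle e,\cdot\rangle\le y\}$, where $|e|=1$ and $y>0$, multiplies $\gamma$ by at least $e^{-D(y)}$.

Fix $m$, and let $f(z)=\mathbb E[e^{\langle m,g\rangle}1_{\mathcal K}(g)\mid\langle e,g\rangle=z]$. This function is log-concave. Choose $f_0(z)=\kappa e^{\beta z}$ so that $f\varphi$ and $f_0\varphi$ have the same mass and first moment on $(-\infty,y]$. This is possible because the mean of $N(\beta,1)$ conditioned on $(-\infty,y]$ takes every value below $y$.

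The set $\{f>f_0\}$ is an interval. By the two moment conditions, either $f=f_0$ almost everywhere on $(-\infty,y]$, or this interval has finite endpoints $z_1<z_2<y$. In both cases $f\le f_0$ on $(y,\infty)$, and
$$\int_{-\infty}^y(f-f_0)e^{-\beta z}\varphi\,dz\le0 .$$
In the second case, this inequality follows by subtracting from $e^{-\beta z}$ its affine interpolant at $z_1,z_2$. Therefore $\gamma(\mathcal K)\le\int fe^{-\beta z}\varphi\,dz\le\kappa$. On the other hand, $\int_{-\infty}^yf\varphi\,dz=\kappa\,\mathbb E[e^{\beta Z};Z\le y]\ge\kappa e^{-D(y)}$. This proves the claim.

Apply the claim $k$ times, starting from the whole space. We get
$$\mathbb E\bigl[e^{\Xi};X_i\le c_i+\operatorname{Cov}(X_i,\Xi)\text{ for all }i\bigr]\ge e^{-\sum_iD(y_i)}.$$
By a Gaussian change of measure, the left side equals $e^{\operatorname{Var}\Xi/2}\Pr[X_i\le c_i\text{ for all }i]$. □

A *unique game* is a left-regular bipartite graph in which each edge carries a bijection between the label sets $[n]$ of its ends. Its value is the largest fraction of edges whose bijections are respected by one labeling. UGC states that for each $\gamma>0$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$ [9,11].

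For functions on $\{\pm1\}^n$ we use the noise operator $T_\theta$, the derivatives $\partial_i$ and the influences $\operatorname{Inf}_if=\|\partial_if\|_2^2$. We also use the hypercontractive inequality $\|T_\theta f\|_{1+\theta^{-2}}\le\|f\|_2$; see [20].

**Fact 2.4** ([5, Theorem 3.1]). *For $0<\rho<1$ and $\varepsilon>0$ there is a $\tau>0$ with the following property. If $f,f':\{\pm1\}^n\to[0,1]$ and all influences of $f$ are at most $\tau$, then $\mathbb E[f'\,T_\rho f]\le\Pr[Z\ge t,Z'\ge t']+\varepsilon$. Here $Z,Z'$ are standard normal with correlation $\rho$, $\Phi(-t)=\mathbb Ef$ and $\Phi(-t')=\mathbb Ef'$.*

## 3. Approximability of MIN-$k$SAT

### 3.1. A heuristic for MIN-$k$SAT

The relaxation has a unit vector $v_0$, a vector $v_\ell$ for each literal, and a vector $z_c$ for each clause. It minimizes $\sum_cw_c(1-|z_c|^2)$ subject to
$$v_\ell+v_{\bar\ell}=v_0,\qquad\langle v_\ell,v_{\bar\ell}\rangle=0,\qquad\langle z_c,v_0\rangle=\langle z_c,v_\ell\rangle=|z_c|^2\quad(\ell\in c).$$
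For each clause with exactly $k$ literals and each integer $1\le j\le k$, we also require
$$|n_{c,j}|^2\ge|\langle n_{c,j},v_0\rangle|,\qquad\text{where }n_{c,j}=\sum_{\ell\in c}v_{\bar\ell}-j(v_0-z_c).\tag{3}$$
An assignment gives a feasible solution: use $v_0$ for false literals and clauses, and $0$ for true ones. Then $n_{c,j}$ is an integer multiple of $v_0$, so (3) holds. We need (3) only in Section 3.4.

Write $q_\ell=|v_\ell|^2$ and $p_c=|z_c|^2$, and note that $q_\ell\ge p_c$ for $\ell\in c$. As is customary, we disregard numerical precision in solving the program and extracting the vectors.

The rounding procedure is shown in Fig. 1. It has parameters $\lambda_+\ge\lambda_-\ge1/2$. We set $\lambda_\ell=\lambda_+$ for an uncomplemented literal and $\lambda_\ell=\lambda_-$ for a complemented one.

> **Step 1.** Solve the relaxation.
>
> **Step 2.** Choose a standard Gaussian vector $g$ in the space orthogonal to $v_0$.
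>
> **Step 3.** For each literal, compute $Y_\ell=\langle g,v_\ell\rangle+\lambda_\ell q_\ell-\lambda_{\bar\ell}(1-q_\ell)$.
>
> **Step 4.** Make $\ell$ false if $Y_\ell>0$, and true otherwise.

*Fig. 1. The randomized form of the heuristic.*

The assignment is consistent, since $Y_{\bar\ell}=-Y_\ell\ne0$ almost surely. We say that a clause *has ratio $\rho$* if it is satisfied with probability at most $\rho(1-p_c)$.

**Lemma 3.1.** *Suppose that every clause has ratio $\rho$ in every feasible solution. Then for each $\varepsilon>0$ there is a heuristic with guarantee $\rho+\varepsilon$.*

**Proof.** The expected weight is at most $\rho\,OPT$. By Observation 2.2, it suffices to use a sample space of polynomial size that changes the probability of each clause by at most $\varepsilon/2$.

Replace $g$ by $N^{-1/2}(g_1+\dots+g_N)$, where the $g_i$ are independent and each has 4-wise independent uniform signs as coordinates. The projections of $g_i$ on unit vectors have the same covariances as those of $g$, and have fourth moments at most 3. A clause is falsified when at most $k$ such projections exceed given thresholds. Smooth this event at scale $\delta$, and replace the $g_i$ by Gaussian vectors one at a time. By Taylor's theorem, the total error is $O(k\delta)+O_k(\delta^{-3}N^{-1/2})$, uniformly in the vectors and thresholds. So $N$ can be a constant. We try all points of the sample space and keep the best assignment. □

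A clause with $p_c=0$ or $p_c=1$ has ratio 1, and a literal with $q_\ell=1$ is always false. From now on we fix a clause $c$ with $0<p=p_c<1$ and ignore such literals. Put
$$\omega=\frac p{1-p},\qquad B=\frac{\langle g,z_c\rangle}{1-p},\qquad W_\ell=B-\frac{\langle g,v_\ell\rangle}{1-q_\ell},\qquad u_\ell=\frac{q_\ell}{1-q_\ell}-\omega .$$
Since $1-p=1/(1+\omega)$, the clause has ratio $\rho$ whenever $\omega\le\rho-1$.

**Lemma 3.2.**

(1) *We have $B\sim N(0,\omega)$ and $W_\ell\sim N(0,u_\ell)$, and $B$ is independent of $(W_\ell)_{\ell\in c}$. The literal $\ell$ is false if and only if*
$$W_\ell-\lambda_\ell u_\ell<B+\lambda_\ell\omega-\lambda_{\bar\ell}.$$

(2) *For all $t$, $\Pr[W_\ell-\lambda_\ell u_\ell>t]\le e^{-2\lambda_\ell t}$.*

(3) *If $\lambda_-\omega-\lambda_+\ge3\omega/2+L/(2\lambda_-)$, then $c$ has ratio 1.*

**Proof.** The variables $\langle g,z_c\rangle$ and $\langle g,v_\ell\rangle$ have variances $p(1-p)$ and $q_\ell(1-q_\ell)$, and covariance $p(1-q_\ell)$. This gives the distributional claims in (1). The last claim follows on dividing $Y_\ell$ by $1-q_\ell$.

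For (2), use $\mathbb Ee^{2\lambda(W_\ell-\lambda u_\ell)}=1$, which holds for every $\lambda$.

For (3), let $N=\max_\ell(W_\ell-\lambda_-u_\ell)$. Then $\mathbb Ee^{2\lambda_-N}\le k$, and so $\mathbb Ee^N\le e^{L/(2\lambda_-)}$. If $c$ is satisfied, then $N-B\ge\lambda_-\omega-\lambda_+$. By Markov's inequality applied to $e^{N-B}$, this has probability at most $e^{-\omega}\le1-p$. □

### 3.2. The performance guarantee

We replace the variable $j$ by $V\ge0$, where $j=j(V)=k-\frac{k-1}{2(V+1)}$. The correlation in the definition of $R_k$ is then $V/(V+1)$, and $R_k(j)$ equals
$$A(V)=(2-d)(1-\Gamma),\qquad\text{where }d=\frac{k-1}{k(V+1)},\quad\Gamma=\Gamma(V)=\int\Phi(s)^k\varphi_V(s)\,ds.$$
If $M$ has distribution function $\Phi^k$, then $\Gamma=\mathbb E\,\Phi(-M/\sqrt V)$. Put $a=\sqrt{2L}$, $s_0=a-L^{-1/4}$ and $\varepsilon_0=\Phi(s_0)^k$. Normal tail bounds give
$$\Pr[M<s_0]=\varepsilon_0\le e^{-L^2},\qquad\Pr[M>a+L^{-1/4}]\le e^{-L^{1/4}}.\tag{4}$$
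These definitions and the next lemma apply to real $k$ as well.

**Lemma 3.3.** *Formula (1) holds. For large $k$, the function $A$ has a unique maximizer $V^*$. Moreover, $V^*=(1+o(1))L/\ln L$ and $-A''(V^*)=\tilde\Omega(1)$.*

**Proof.** Let $t=a/\sqrt V$ and $\kappa=L^{-1/4}/a$. By (4),
$$\Phi(-(1+\kappa)t)-L^{-2}\le\Gamma\le\Phi(-(1-\kappa)t)+L^{-2}.\tag{5}$$
We have $2-A=d+(2-d)\Gamma$, which is $O(\ln L/L)$ at $V=L/\ln L$. So at any maximizer, both $d$ and $\Gamma$ are $O(\ln L/L)$, and $t^2=O(\ln L)$.

Let $f(t)=t^2/2+2L\Phi(-t)$. By (5), every maximizer satisfies $L(2-A)\ge f((1+\kappa)t)-o(1)$. Also, $L(2-A)\le f((1-\kappa)t)+o(1)$ whenever $t^2=O(\ln L)$.

On $[0,\infty)$ we have $f''\ge1$, and $f$ is minimized at the solution $t_0$ of $t_0=2L\varphi(t_0)$. This solution satisfies
$$t_0^2/2=\ln L-\tfrac12\ln(\pi\ln L)+o(1),\qquad2L\Phi(-t_0)=1+o(1).$$
Hence (1) holds, and every maximizer has $t=t_0+o(1)$.

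Finally, let $L/(2\ln L)\le V\le2L/\ln L$. If $M\ge s_0$, then $M^2>3V$, so $\Phi(-M/\sqrt V)$ is increasing and convex in $V$. For other $M$, its first two derivatives in $V$ are $O(1)$. Thus $\Gamma',\Gamma''\ge-O(\varepsilon_0)$, and
$$A''=-d''(1-\Gamma)+2d'\Gamma'-(2-d)\Gamma''\le-(V+1)^{-3}.\qquad\square$$

Call a pair $(V,\sigma)$ *admissible* if $V=(1+o(1))L/\ln L$ and $2\sigma=a+o(1)$. Given such a pair, we run the procedure with
$$\lambda_+=\lambda_-=\lambda=\sigma\sqrt{V+1}=(1+o(1))L/\sqrt{2\ln L}.$$
Let $\nu$ be the probability measure with density $\Phi(s)^k\varphi_V(s)/\Gamma$, and let $K=\mathbb E_\nu h$. For any function $f$,
$$k\Gamma\,\mathbb E_\nu[hf]=\mathbb E[f(M)\varphi_V(M)].\tag{6}$$

**Lemma 3.4.** *Let $V=(1+o(1))L/\ln L$, and fix $i\ge1$. Then:*

(1) *$\Gamma=L^{-1+o(1)}$, and $kK$ is both $\tilde O(1)$ and $\tilde\Omega(1)$;*

(2) *$\mathbb E_\nu[h\,|H-a|^i]=o(K)$;*

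(3) *$\mathbb E_\nu|s|^i=\tilde O(1)$, $\mathbb E_\nu[1+|s|^i;s<s_0]=\tilde O(\varepsilon_0)$, and $\mathbb E_\nu s\ge(1-o(1))a$.*

**Proof.** The estimate for $\Gamma$ follows from (5). When $|M-a|\le L^{-1/4}$, we have $\varphi_V(M)=L^{-1+o(1)}\varphi_V(0)$ and $H(M)=a+o(1)$. By (4), the complementary event has probability at most $2e^{-L^{1/4}}$, while the moments of $H(M)$ are $\tilde O(1)$. Now (6) and the Cauchy–Schwarz inequality give (1) and (2).

For (3), the density of $\nu$ is at most $\varphi_V/\Gamma$ everywhere, and at most $\varepsilon_0\varphi_V/\Gamma$ below $s_0$. □

**Lemma 3.5.** *For an admissible pair, a clause with $\omega\ge1$ has ratio $2-L^{-1/2}$. This number is less than $A(V)$.*

**Proof.** If $\omega\ge1+L^{-1/2}$, then Lemma 3.2(3) applies. Suppose $1\le\omega\le1+L^{-1/2}$, and let $t=(L+2)/(2\lambda)=(1+o(1))\sqrt{(\ln L)/2}$. By Lemma 3.2(2), with probability at least $1-e^{-2}$ all the quantities $W_\ell-\lambda u_\ell$ are at most $t$. Independently, $B>t$ with probability at least $L^{-1/4-o(1)}$.

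So $c$ is falsified with probability at least $L^{-1/2}$, and it has ratio $(2+L^{-1/2})(1-L^{-1/2})\le2-L^{-1/2}$. Finally, $A(V)=2-L^{-1+o(1)}$. □

It remains to treat clauses with
$$0\le1-\omega\le(1+o(1))\ln L/L.\tag{7}$$
Let $W_1,\dots,W_k$ be the variables $\lambda W_\ell$, padded with zeros if there are fewer than $k$, and let $u_i=\operatorname{Var}W_i$. By Lemma 3.2(1), the clause is falsified with probability at least
$$P=\Pr\bigl[\max_i(W_i-u_i)<Y\bigr],\qquad Y\sim N(\lambda^2(\omega-1),\lambda^2\omega),\tag{8}$$
where $Y$ is independent of the $W_i$. The bounds on $P$ in this subsection hold for every centered Gaussian vector $(W_i)$.

Define $x$ and $\zeta_i$ by
$$x=(V+1)\omega-1/k,\qquad\sigma^2e^{2\zeta_i}=u_i+\sigma^2/k.$$
Since $x-V=1-1/k-(1-\omega)(V+1)$, condition (7) gives $|x-V|\le1$. The clause has ratio $A(V)$ if
$$P\ge T(x):=1-A(V)/(1+\omega).$$

Write $Y=Y'-\xi$, with $Y'$ and $\xi$ independent Gaussians and $\xi\sim N(0,\sigma^2/k)$. Put $X_i=W_i+\xi$, so that $\operatorname{Var}X_i=\sigma^2e^{2\zeta_i}$. Conditioning on $Y'$ gives $P=\int Ff_x\,ds$, where $f_x$ is the density of $N(\sigma(x-V),x)$ and
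$$F(s)=\Pr\bigl[X_i\le\sigma s-\sigma^2+\sigma^2e^{2\zeta_i}\text{ for all }i\bigr].$$
Apply Lemma 2.3 with $\Xi=kh(s)\xi/\sigma$, and use (2). This gives
$$\ln\frac{F(s)}{\Phi(s)^k}\ge\sum_i\bigl[D(H(s))-D(y(s,\zeta_i))\bigr],\qquad y(s,\zeta)=(H(s)-\sigma)e^{-\zeta}+\sigma e^\zeta,\tag{9}$$
provided that all $y(s,\zeta_i)$ are positive. They are positive for $s\ge s_0$.

For any $s_1$, replacing $F$ by $\Phi^k$ below $s_1$ increases $\int Ff_x\,ds$ by at most $\Phi(s_1)^k$. Jensen's inequality with respect to $\nu$ therefore yields
$$P\ge Q(x)\exp\Bigl(\int_{s_1}^\infty\ln\frac F{\Phi^k}\,d\nu\Bigr)-\Phi(s_1)^k,\qquad Q(x)=\Gamma\exp\Bigl(\mathbb E_\nu\ln\frac{f_x}{\varphi_V}\Bigr).\tag{10}$$
This separates the dependence on $x$ from the dependence on the $W_i$. The next two lemmas handle the two factors.

**Lemma 3.6.** *Let $(V,\sigma)$ be admissible, and put*
$$b_0=-\frac{k(V+1)A'(V)}{(k-1)(2-d)},\qquad b_1=\frac{k\Gamma}2\,\mathbb E_\nu[h(2\sigma-H)].$$
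*For $|x-V|\le1$, we have $Q(x)=\Gamma+\tilde O(|x-V|)$ and*
$$Q(x)-T(x)\ge(b_0+b_1)(x-V)+\tilde\Omega(1)(x-V)^2.$$

**Proof.** At $x=V$ we have $f_x=\varphi_V$ and $1+\omega=2-d$, so $Q(V)=T(V)=\Gamma$. Let $\psi=\ln Q$ and $m_2=\mathbb E_\nu(s+\sigma V)^2$. Up to an additive constant, $\psi(x)=-\frac12\ln x-m_2/(2x)-\sigma^2x/2$. Hence
$$\psi'=\frac{m_2-\sigma^2x^2-x}{2x^2},\qquad\psi''=-\frac{2\psi'+\sigma^2}x-\frac1{2x^2}.$$
By Lemma 3.4(3), $m_2\ge\sigma^2V^2+(4-o(1))\sigma^2V$. So on the given interval, $\psi'\ge(1-o(1))\sigma^2/V$, and $\sigma^2/V\to\infty$. It follows that $\psi'^2+\psi''>0$, that is, $Q$ is convex. Also $0<Q\le1$ by Jensen's inequality and $\psi'=\tilde O(1)$, which gives the first claim. Since $-T''=\tilde\Omega(1)$, it remains to show that $Q'(V)-T'(V)=b_0+b_1$.

Integration by parts gives $\mathbb E_\nu[f'+f(kh-s/V)]=0$. Taking $f=1$, $s$ and $h$, we obtain
$$\mathbb E_\nu s=kVK,\qquad\mathbb E_\nu s^2-V=kV\,\mathbb E_\nu[sh],\qquad(k-1)\mathbb E_\nu[hH]=(k+1/V)\,\mathbb E_\nu[sh].$$
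Since $\Gamma'/\Gamma=(\mathbb E_\nu s^2-V)/(2V^2)$, these identities imply
$$Q'(V)=\Gamma'+\sigma k\Gamma K=\Gamma'+\frac{k\Gamma}2\mathbb E_\nu[hH]+b_1=\frac{k(V+1)}{k-1}\Gamma'+b_1.$$
On the other hand,
$$T'(V)=\frac{1-\Gamma}{(2-d)(V+1)},\qquad A'(V)=\frac{(k-1)(1-\Gamma)}{k(V+1)^2}-(2-d)\Gamma'.$$
Eliminating $\Gamma'$ gives the required identity. □

We now take $V=V^*$ and
$$\sigma=\sigma^*:=\frac{\mathbb E_\nu[hH;s\ge s_0]}{2\,\mathbb E_\nu[h;s\ge s_0]}.$$
This pair is admissible by (4), (6) and Lemma 3.4. It has $b_0=0$. Only the range $s<s_0$ contributes to $b_1$, so $b_1=\tilde O(\varepsilon_0)$ by (6).

**Lemma 3.7.** *For the pair $(V^*,\sigma^*)$, the function $J(\zeta)=\int_{s_0}^\infty D(y(s,\zeta))\,d\nu$ is log-concave and has its maximum at $0$.*

**Proof.** By (2) and the choice of $\sigma^*$, we have $J'(0)=-\mathbb E_\nu[h(2\sigma-H);s\ge s_0]=0$. So it suffices to prove log-concavity.

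Substitute $s=\sigma+e^\tau$. On the range of integration, $e^\tau\ge1$ and $H\ge1$. The density of $\tau$ is proportional to $e^\tau\Phi(s)^ke^{-s^2/(2V)}$ on a half-line. It is log-concave, because $s^2$ is convex in $\tau$ and
$$\frac{d^2}{d\tau^2}\ln\Phi(s)=he^\tau(1-He^\tau)\le0.$$
Next, let $f(\tau)=H(s)-\sigma=e^\tau+h(s)$. Since $H''=h(H^2-H')\ge0$ here,
$$ff''-f'^2\ge e^{2\tau}(H'-H'^2)\ge0.$$
So $\ln f$ is convex, and $y=f(\tau)e^{-\zeta}+\sigma e^\zeta$ is jointly convex in $(\tau,\zeta)$. Moreover, $y\ge2\sqrt{\sigma f}\ge y_0$. As $D$ is decreasing and log-concave on $[y_0,\infty)$, the integrand is jointly log-concave. Prékopa's theorem completes the proof. □

**Theorem 3.8.** *For all sufficiently large $k$, MIN-$k$SAT has a heuristic with performance guarantee $\alpha_k+k^{-3}$.*

**Proof.** Use the pair $(V^*,\sigma^*)$. A clause with $\omega\le\alpha_k-1$ has ratio $\alpha_k$, and so does a clause with $\omega\ge1$, by Lemma 3.5. Every other clause satisfies (7). For such a clause, (9) and (10) with $s_1=s_0$ give
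$$P\ge Q(x)\exp\Bigl(\sum_i[J(0)-J(\zeta_i)]\Bigr)-\varepsilon_0.\tag{11}$$
By Lemmas 3.6 and 3.7, $P\ge T(x)-\tilde O(\varepsilon_0)$. Since $1-p\ge1/2$, the clause has ratio $\alpha_k+\tilde O(\varepsilon_0)\le\alpha_k+k^{-4}$. Now apply Lemma 3.1. □

### 3.3. Tightness of approximation

**Theorem 3.9.** *Assume UGC. Let $(k+1)/2<j<k$ and $\varepsilon>0$, and put $j_0=\lfloor j\rfloor$. It is NP-hard to approximate MIN-$k$SAT within*
$$R_k(j)\Big/\Bigl(1+\frac1{4j_0(j_0+1)}\Bigr)-\varepsilon.$$
*If $j$ is an integer, it is NP-hard to approximate it within $R_k(j)-\varepsilon$.*

**Proof.** By continuity we may assume that $j$ is rational. Let $r=(2j-k-1)/(k-1)$, and let $V=r/(1-r)$.

We first define a distribution $\mu$ on $\{\pm1\}^k$. Choose $\hat\jmath\in\{j_0,j_0+1\}$ with mean $j$. With probability $k/(2\hat\jmath)$, output a uniformly random vector with exactly $\hat\jmath$ entries equal to $-1$. Otherwise output the all-ones vector. Each entry is unbiased. Two given entries are both $-1$ with probability $(j-1)/(2(k-1))$, so their correlation is $r$. The output differs from the all-ones vector with probability
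$$\eta=\mathbb E\frac k{2\hat\jmath}=\frac{k(2j_0+1-j)}{2j_0(j_0+1)}\le\frac k{2j}\Bigl(1+\frac1{4j_0(j_0+1)}\Bigr).$$
If $j$ is an integer, then $\eta=k/(2j)$. It suffices to prove a gap arbitrarily close to $\eta$ versus $1-\Gamma(V)$.

Take a unique game, a small rational $\delta>0$, and $\theta=1-\delta$. For each right node $v$ and each pair $\{y,-y\}\subseteq\{\pm1\}^n$, create a variable whose two literals are $[v,y]$ and $[v,-y]$. The weight of a clause is its probability in the following experiment.

1. Choose a left node $u$ and $k$ independent random edges $(u,v_i)$. Let $\pi_i$ be the bijection from the labels of $v_i$ to those of $u$.
2. Choose a $k\times n$ matrix with independent columns from $\mu$. Resample each entry uniformly with probability $1-\theta^2$. Call the rows $y^1,\dots,y^k$.
3. Output the clause $\bigvee_i[v_i,y^i\circ\pi_i]$.

Suppose the game has value at least $1-\gamma$. Make $[v,y]$ false when $y$ has entry 1 at the label of $v$. The satisfied weight is then at most $\eta+k(2\delta+\gamma)$.

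Conversely, fix any assignment and any $\varepsilon'>0$. Let $f_v(y)$ indicate that $[v,y]$ is false, and let $f_u(y)$ be the average of $f_v(y\circ\pi)$ over the edges at $u$. These functions have mean $1/2$. Given $u$, the clause is falsified with probability $\mathbb E\prod_if(y^i)$, where $f=T_\theta T_\theta f_u$ and the columns have law $\mu$.

We claim that there is a $\tau>0$, independent of $n$, such that this expectation is at most $\Gamma+(k+1)\varepsilon'$ whenever all influences of $T_\theta f_u$ are at most $\tau$.

Let $\mu'$ be the law of $k$ conditionally independent $\sqrt r$-correlated copies of a uniform bit. It has the same pair marginals as $\mu$. Change the laws of the columns from $\mu$ to $\mu'$ one at a time; each row stays uniform throughout. At column $t$, expand the product in the entries of that column. Terms of degree at most two keep their expectation. By Hölder's inequality, each other term has expectation at most $\|\partial_tf\|_3^3$ in absolute value.

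Put $q=1+\theta^{-2}\in(2,3]$. Hypercontractivity gives $\|\partial_tf\|_3^3\le\|\partial_tf\|_q^q\le\operatorname{Inf}_t(T_\theta f_u)^{q/2}$. These influences sum to at most $1/\delta$. So the total change is at most $2^{k+1}\tau^{q/2-1}/\delta$, which is below $\varepsilon'$ for small $\tau$.

Under $\mu'$, the expectation is $\mathbb E(T_{\sqrt r}f)^k$. For $t\in[0,1]$, apply Fact 2.4 with $f'$ the indicator of $T_{\sqrt r}f>t$. For small $\tau$ we get
$$\mathbb E(T_{\sqrt r}f-t)_+\le\mathbb E\bigl(\Phi(\sqrt VZ)-t\bigr)_++\varepsilon'.$$
Integrating against $k(k-1)t^{k-2}dt$ gives $\mathbb E(T_{\sqrt r}f)^k\le\Gamma+k\varepsilon'$. This proves the claim.

Now suppose the falsified weight exceeds $\Gamma+(k+2)\varepsilon'$. Then at least an $\varepsilon'$ fraction of the nodes $u$ have a label $t$ with $\operatorname{Inf}_t(T_\theta f_u)>\tau$. Give $u$ this label. By convexity of influences, on at least a $\tau/2$ fraction of the edges at $u$, the corresponding label has influence at least $\tau/2$ in $T_\theta f_v$. Each $v$ has at most $2/(\tau\delta)$ such labels, and we choose one at random. The game therefore has value at least $\varepsilon'\tau^2\delta/4$. Choosing $\gamma$ below this number completes the proof. □

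**Corollary 3.10.** *Assume UGC. For all sufficiently large $k$, it is NP-hard to approximate MIN-$k$SAT within $\alpha_k-k^{-2}$.*

**Proof.** Take $j=j(V^*)=(1-o(1))k$. The loss in Theorem 3.9 is $(1/2+o(1))k^{-2}+\varepsilon$. □

### 3.4. The exact threshold for infinitely many $k$

The gap between Theorem 3.8 and Corollary 3.10 arises because $j(V^*)$ need not be an integer. Call $k$ *good* if $j(V^*)$ is within $k^{-1/4}$ of an integer. For large good $k$ we close the gap by using (3).

**Lemma 3.11.** *Infinitely many integers $k$ are good.*

**Proof.** Regard $k=e^L$ as real. For $V\ge1$, all partial derivatives of $A$ in $(L,V)$ of order at most three are $O(1)$. Indeed, each $L$-derivative of $\Phi(s)^k=e^{-z}$, where $z=-e^L\ln\Phi(s)$, is a polynomial in $z$ times $e^{-z}$. Each $V$-derivative of $\varphi_V$ has bounded $L^1$ norm. By Lemma 3.3 and the implicit function theorem, the first two derivatives of $V^*$ with respect to $L$ are $\tilde O(1)$.

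Hence $f(k)=k-j(V^*)=(k-1)/(2V^*+2)$ satisfies
$$f(k)=(1+o(1))\frac{k\ln L}{2L},\qquad f''(k)=\tilde O(1/k).$$
Let $N$ be large. By the mean value theorem, $f'$ takes a value $(1+o(1))\ln\ln N/(2\ln N)$ in $[N,2N]$. It also takes a value $(1+o(1))\ln\ln N/(2.2\ln N)$ in $[N^{1.1},2N^{1.1}]$.

Choose a prime $q\in[N^{0.3},2N^{0.3}]$. By continuity, $f'(k_0)=i/q$ for some real $k_0\in[N,2N^{1.1}]$ and some integer $0<i<q$. At the $q$ integers following $k_0$, the tangent line of $f$ at $k_0$ takes $q$ equally spaced values modulo 1. At these integers, $f$ differs from its tangent line by $\tilde O(q^2/N)$. So at one of them, $f(k)$ is within $N^{-0.3}\le k^{-1/4}$ of an integer. □

We also need a local version of Lemma 3.7 with a quadratic gain.

**Lemma 3.12.** *Let $(V,\sigma)$ be admissible, let $|\zeta|,|\chi|\le k^{-1/9}$, and let $-|\zeta|^{-1/2}\le s_1\le s_0$. Then $\hat y(s)=y(s,\zeta)+\chi1_{s\ge s_0}$ is positive for $s\ge s_1$, and*
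$$\int_{s_1}^\infty[D(H)-D(\hat y)]\,d\nu\ge\zeta\int_{s_1}^\infty h(2\sigma-H)\,d\nu+\chi\int_{s_0}^\infty h\,d\nu+K\bigl(\zeta^2-O(\sigma\chi^2)\bigr).$$

**Proof.** Write
$$\delta(s)=\hat y-H=(2\sigma-H)\zeta+\chi1_{s\ge s_0}+H\zeta^2/2+O\bigl((H+\sigma)|\zeta|^3\bigr).$$
For $s\ge s_1$ we have $H(s)=\Omega(|\zeta|^{1/2})$. Therefore $|\delta|\le k^{-1/20}H$, which gives positivity.

By (2) and the estimates following it, on the segment between $H$ and $\hat y$ the function $D''$ is

- $O(1+s^2)$ if $s<s_0$;
- at most $2hH$ if $s_0\le s\le L$;
- at most $k^{-10}$ if $s>L$.

Taylor's theorem gives $D(H)-D(\hat y)\ge h\delta-\frac12\delta^2\sup D''$. We integrate this inequality and use Lemma 3.4. The first two terms of $h\delta$ give the two linear terms in the statement. The other two contribute $(1+o(1))\sigma K\zeta^2$.

For the remainder, use
$$\delta^2\le3(2\sigma-H)^2\zeta^2+3\chi^21_{s\ge s_0}+O\bigl((H+\sigma)^2\zeta^4\bigr).$$
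Lemma 3.4(2) gives $\mathbb E_\nu[hH(2\sigma-H)^2]=o(\sigma K)$. The ranges $s<s_0$ and $s>L$ contribute $\tilde O(k^{-10})(\zeta^2+\chi^2)$. So the remainder is at most $o(\sigma K)\zeta^2+O(\sigma K)\chi^2$, and the lemma follows. □

**Theorem 3.13.** *Let $k$ be a sufficiently large good integer, and let $\varepsilon>0$. Then MIN-$k$SAT has a heuristic with performance guarantee $\beta_k+\varepsilon$. Under UGC, it is NP-hard to approximate MIN-$k$SAT within $\beta_k-\varepsilon$.*

**Proof.** The lower bound follows from Theorem 3.9, since the endpoint values of $R_k$ are at most $1+1/k$.

For the upper bound, let $j$ be the integer nearest to $j(V^*)$, and define $V$ by $j(V)=j$. We choose $\sigma$ so that every clause has ratio $A(V)=R_k(j)\le\beta_k$. Lemma 3.1 then applies.

*Choice of $\sigma$.* Since $k$ is good, $V-V^*=\tilde O(k^{-5/4})$. Hence $A'(V)$, $b_0$ and $\alpha_k-A(V)$ are all $\tilde O(k^{-5/4})$. Put
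$$c_1=\frac{1-1/k}{(2V+2)^2},\qquad c_2=-\frac{2(2V+1+1/k)}{(2V+2)^2},\qquad\kappa=\frac{2b_0}{2c_1-c_2}=\tilde O(k^{-5/4}).$$
Choose $\sigma$ so that $2b_1=\kappa c_2$. Then also $b_0+b_1=\kappa c_1$.

By (6), $2b_1=\mathbb E[(2\sigma-H(M))\varphi_V(M)]$. This expression is affine in $\sigma$ with slope $\tilde\Omega(1)$. Near $(V^*,\sigma^*)$ it is $\tilde O(1)$-Lipschitz in $V$, and at that point it is $\tilde O(\varepsilon_0)$. So $\sigma$ exists, and both $\sigma-\sigma^*$ and $\lambda-\lambda^*$ are $\tilde O(k^{-5/4})$. In particular, $(V,\sigma)$ is admissible.

Suppose some clause does not have ratio $A(V)$. By Lemma 3.5, it satisfies (7), and $P<T(x)$. We derive a contradiction in three steps.

*Step 1: the clause is nearly extremal.* Keep $\omega$ and the vector $(W_i)$ fixed, and let stars denote the quantities computed from $(V^*,\sigma^*)$. The law of $Y$ in (8) changes by $\tilde O(k^{-5/4})$ in total variation. Hence $P^*\le T^*(x^*)+\tilde O(k^{-5/4})$.

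Compare this with (11) and Lemma 3.6. We first get $(x^*-V^*)^2=\tilde O(k^{-5/4})$, so that $Q^*(x^*)=\tilde\Omega(1)$. We then get
$$\sum_i[J(0)-J(\zeta_i^*)]=\tilde O(k^{-5/4}).$$
Lemma 3.12, with $s_1=s_0$ and $\chi=0$, and Lemma 3.7 show that
$$J(0)-J(\zeta)\ge\tilde\Omega(1/k)\min(\zeta^2,k^{-2/9})\qquad\text{for all }\zeta.$$
Thus every $\zeta_i^*$ is $\tilde O(k^{-1/8})$. Returning to $(V,\sigma)$, we find that $t=x-V$ and all the $\zeta_i$ are $\tilde O(k^{-1/8})$. A padded coordinate has $\zeta_i=-L/2$, so there are none. Therefore the clause has exactly $k$ literals, all with $q_i<1$.

Write a bar for an average over $i$, and put
$$S=t^2+\overline{\zeta^2},\qquad U=\sum_i(1-q_i)W_i,\qquad\upsilon^2=\operatorname{Var}(U)/k^2.$$

*Step 2: the linear terms are small.* Let
$$\Delta=\sum_i\frac{1-q_i}{1-p}-j=\sum_i\frac{V+1+x+1/k}{V+1+x+e^{2\zeta_i}}-j.$$
This vanishes when $t$ and all the $\zeta_i$ are zero. Taylor's theorem gives $\Delta/k=c_1t+c_2\bar\zeta+O(S)$.

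From the definitions, $\langle n_{c,j},v_0\rangle=(1-p)\Delta$ and $U/\lambda=\langle g,n_{c,j}\rangle+(1-p)\Delta B$. As $U$ is independent of $B$, constraint (3) gives
$$\operatorname{Var}(U)/\lambda^2=|n_{c,j}|^2-(1-p)\Delta^2\ge(1-p)(|\Delta|-\Delta^2).$$
Since $\lambda^2(1-p)\ge1$, we get $|\Delta|/k^2\le\upsilon^2+O(S)$. Consequently,
$$(b_0+b_1)t+2b_1\bar\zeta=\kappa\bigl(\Delta/k+O(S)\bigr)=\tilde O(k^{-1/4})(\upsilon^2+S).\tag{12}$$

*Step 3: the quadratic terms dominate.* Let $\theta=k^{-1/8}$. For $s\ge s_0$, apply Lemma 2.3 with
$$\Xi=kh(s)\xi/\sigma+\theta U/k.$$
Compared with (9), this costs an extra $\theta^2\upsilon^2/2$ and replaces $y(s,\zeta_i)$ by $y(s,\zeta_i)+\chi_i$, where
$$\chi_i=\frac{\theta\operatorname{Cov}(W_i,U)}{k\sigma e^{\zeta_i}}.$$
We have $|\chi_i|\le\theta\upsilon\le2\sigma\theta\le k^{-1/9}$. Also,
$$\sum_i(1-q_i)e^{\zeta_i}\chi_i=\theta k\upsilon^2/\sigma,\qquad(1-q_i)e^{\zeta_i}=\tfrac12+O(|t|+|\zeta_i|).$$
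It follows that $\bar\chi=2\theta\upsilon^2/\sigma+O(\theta\upsilon\sqrt S)$.

Let $\zeta_{\max}=\max_i|\zeta_i|$ and $s_1=-\zeta_{\max}^{-1/2}$, with $s_1=-\infty$ if $\zeta_{\max}=0$. Then
$$\Phi(s_1)^k\le e^{-k/(2\zeta_{\max})}\le8\zeta_{\max}^2/k^2\le8S/k.$$
For $s_1\le s<s_0$ we use (9) unchanged. By (6),
$$k\int_{s_1}^\infty h(2\sigma-H)\,d\nu=2b_1/\Gamma+\tilde O(S/k),\qquad k\int_{s_0}^\infty h\,d\nu=(1-o(1))kK.$$
Summing Lemma 3.12 over $i$ now gives
$$\int_{s_1}^\infty\ln\frac F{\Phi^k}\,d\nu\ge\frac{2b_1\bar\zeta}\Gamma+\tilde\Omega(1)\bigl(\overline{\zeta^2}+\theta\upsilon^2\bigr)-\tilde O\bigl(\theta\upsilon\sqrt S+\theta^2\upsilon^2+S/k\bigr).$$
Insert this in (10), and use $e^z\ge1+z$, Lemma 3.6 and (12). We obtain
$$P-T(x)\ge\tilde\Omega(1)(S+\theta\upsilon^2)-\tilde O\bigl(k^{-1/4}(\upsilon^2+S)+\theta\upsilon\sqrt S+\theta^2\upsilon^2\bigr).$$
Every subtracted term is $\tilde O(k^{-1/16})(S+\theta\upsilon^2)$. Hence $P\ge T(x)$ for large $k$, which is a contradiction. □

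### 3.5. MIN-$k$SAT with Horn clauses

Following [16], a *Horn clause* has at most one complemented literal. For such clauses it pays to take $\lambda_+>\lambda_-$.

**Theorem 3.14.** *MIN-$k$SAT restricted to Horn formulas has a heuristic with performance guarantee $2-(2-o(1))\ln\ln k/\ln k$. Under UGC, it is NP-hard to approximate within $2-(2+o(1))\ln\ln k/\ln k$.*

**Proof.** The reduction of [16, Theorem 3.9] turns a graph of maximum degree $k-1$ into a Horn formula whose auxiliary graph is the given graph. Its clauses have at most $k$ literals. Austrin, Khot and Safra [1] showed that under UGC, MINVC in graphs of maximum degree $k$ is NP-hard to approximate within $2-(2+o(1))\ln\ln k/\ln k$. This gives the lower bound.

For the upper bound, fix $\varepsilon\in(0,1/2)$, and put
$$\delta=\frac{2(1-\varepsilon)\ln L}L,\qquad t=\sqrt{L\delta},\qquad\lambda=\frac L{2t},\qquad\lambda_\pm=\lambda\pm\frac t4,\qquad\eta=L^{-1+\varepsilon/2}.$$
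Then $\lambda\delta=t/2$ and $\lambda=L^{1-o(1)}$. We show that every Horn clause has ratio $2-\delta$ when $k$ is large.

This is immediate if $\omega\le1-\delta$. If $\omega\ge1+\eta$, then
$$\lambda_-\omega-\lambda_+\ge\omega(\lambda\eta-t)/2\ge\omega L^{\varepsilon/3},$$
while $L/(2\lambda_-)=O(t)$. So Lemma 3.2(3) applies.

Suppose $1-\delta\le\omega\le1+\eta$. By Lemma 3.2(2), the following bounds hold simultaneously with probability at least $1-2e^{-2}$:

- $W_\ell-\lambda_+u_\ell\le(L+2)/(2\lambda_+)$ for all uncomplemented literals;
- $W_\ell-\lambda_-u_\ell\le1/\lambda_-$ for the complemented literal, if there is one.

By Lemma 3.2(1), the clause is then falsified if $B$ exceeds both
$$\lambda_--\lambda_+\omega+\frac{L+2}{2\lambda_+}\qquad\text{and}\qquad\lambda_+-\lambda_-\omega+\frac1{\lambda_-}.$$
Both numbers are at most $t+o(1)$. Since $B$ is independent of the $W_\ell$ and $t^2/2=(1-\varepsilon)\ln L$, the clause is falsified with probability at least $L^{-1+\varepsilon-o(1)}\ge\eta$. So it has ratio $(2+\eta)(1-\eta)\le2-\delta$.

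The reduction in Observation 2.2 passes to a subformula, and hence preserves the Horn property. Thus Lemma 3.1 applies. As $\varepsilon$ was arbitrary, the theorem follows. □
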